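# On the Cost of Perceptual Reconstruction: A Proof by One Identity and a Fair Coin

Claude

*Autonomous unpublished manuscript*

## Abstract

Yan et al. (2021) proved that, without shared randomness, perfect perceptual quality doubles the lowest mean squared error (MSE) attainable at a given rate. This note gives a self-contained proof in which *1*) the converse is an equality: a fair coin turns any perceptual code into an ordinary code with exactly half its MSE, *2*) no optimal code is used, and *3*) any number of quadratic distortion constraints can be treated at once. The simplest earlier proof known to us is already very short. We keep its orthogonality identity and its decoder, and replace the two inequalities of its converse by one construction.

## 1. Introduction

A decoder designed for low MSE outputs averages of source samples, and averages need not look like samples. Blau & Michaeli (2018; 2019) studied the requirement that the output have the distribution of the source, and showed that it costs at most a factor of two in MSE. The main theorem of Yan et al. (2021, Theorem 2) states that the factor is exactly two:

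$$R(D,0)=R(D/2,\infty).$$

Their proof first finds an optimal encoder-decoder pair of a symmetric form, by analyzing a bilinear program over joint distribution matrices. A shorter converse for fixed-length codes is due to Theis & Agustsson (2021), and Hussein et al. (2026) condense it to one identity and two inequalities. Both arguments split the distortion into two terms and bound each by the classical optimum. This suggests two questions:

1. Can the two terms be handled together, with nothing to bound or compare?
2. Does the factor of two persist when several distortions are constrained simultaneously?

We answer both in the affirmative.

First, we observe that the average of the two terms is itself the distortion of an ordinary code with the same rate. That is the whole converse. The other two theorems of Yan et al. follow as consequences.

Second, the new code does not depend on how the squared error is weighted, so the same proof covers any family of quadratic constraints.

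Section 4.2 specifies which steps are inherited and which are removed.

## 2. Preliminaries

### 2.1 Codes and Perceptual Quality

Let $Y=(X_1,\dots,X_t)$ be a block of source symbols in $\mathbb R^N$, with distribution $p_Y$ and $\mathbb E\|Y\|^2<\infty$. This includes the finite-alphabet memoryless sources of Yan et al.

A *code* consists of an encoder $p_{Z|Y}$ with a discrete message $Z$ and a decoder $p_{\hat Y|Z}$ with output in $\mathbb R^{Nt}$. Both may be random, but they share no randomness, so $Y\to Z\to\hat Y$ is a Markov chain. We assume $\mathbb E\|\hat Y\|^2<\infty$, since otherwise the MSE is infinite.

A code is specified by distributions alone. Thus any Markov chain $W\to Z\to V$ of this type with $p_W=p_Y$ defines a code for the source, with encoder $p_{Z|W}$ and decoder $p_{V|Z}$.

A code has perfect perceptual quality, or is *perceptual*, if $p_{\hat Y}=p_Y$.

### 2.2 Rate-Distortion Functions

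The *rate* of a code is $\frac1tH(Z)$, and its *distortion* is $\frac1t\mathbb E\|Y-\hat Y\|^2$. Let $F_t(D,\infty)$ be the infimum of the rates of codes with distortion at most $D$. Let $F_t(D,0)$ be the same infimum over perceptual codes. An empty infimum is $+\infty$. As in Yan et al.,

$$R(D,\infty)=\inf_t F_t(D,\infty),\qquad R(D,0)=\inf_t F_t(D,0).$$

## 3. Main Results

### 3.1 Analysis of the Cost of Perfect Perception

For any code, put $M=\mathbb E[Y|Z]$. The Markov property gives $\mathbb E[Y-M\mid Z,\hat Y]=0$, so $Y-M$ is orthogonal to $\hat Y-M$, which is a function of $(Z,\hat Y)$. Hence

$$\mathbb E\|Y-\hat Y\|^2=\mathbb E\|Y-M\|^2+\mathbb E\|\hat Y-M\|^2. \tag{1}$$

**Halving.** Given a perceptual code, let $W$ be $Y$ or $\hat Y$ according to an independent fair coin. Then $p_W=p_Y$ and $M$ is a function of $Z$, so $W\to Z\to M$ is a code. By (1),

$$\mathbb E\|W-M\|^2=\tfrac12\,\mathbb E\|Y-\hat Y\|^2. \tag{2}$$

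**Doubling.** Given any code, keep its encoder and let the decoder draw $Y'$ from $p_{Y|Z}$. Then $(Y',Z)$ has the distribution of $(Y,Z)$, so the new code is perceptual and its two terms in (1) are equal. Applying (1) to the new code and then to the old one gives

$$\mathbb E\|Y-Y'\|^2=2\,\mathbb E\|Y-M\|^2\le 2\,\mathbb E\|Y-\hat Y\|^2. \tag{3}$$

Neither construction changes the distribution of $Z$. This proves the theorem.

**Theorem 1.** *For every $t$ and $D\ge0$, the perceptual codes with distortion at most $D$ and the codes with distortion at most $D/2$ realize the same message distributions. In particular, $F_t(D,0)=F_t(D/2,\infty)$ and*

$$R(D,0)=R(D/2,\infty).$$

The coin is private to the encoder and is not transmitted. Indeed, since $Y$ and $\hat Y$ have the same distribution, the encoder in (2) is

$$p_{Z|W}(z|y)=\tfrac12\,p_{Z|Y}(z|y)+\tfrac12\,p_{Z|\hat Y}(z|y).$$

Because the entire message distribution is preserved, Theorem 1 also holds when rate is measured by the number of messages or by expected codeword length.

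### 3.2 Optimal Codes and Simultaneous Constraints

The next result recovers Theorems 3 and 1 of Yan et al., who take the infima to be attained. Its proof is in Appendix A.

**Theorem 2.** *An optimal encoder for $F_t(D/2,\infty)$, followed by the decoder $p_{Y|Z}$, is optimal for $F_t(D,0)$. Whenever $F_t(D,0)$ is attained, it is attained by a code with $p_{\hat Y|Z}=p_{Y|Z}$.*

One may also want separate error budgets, for example for different pixels or frequency bands. The same two constructions give the following result, proved in Appendix B.

**Theorem 3.** *Let $(A_i)_{i\in I}$ be real matrices with $Nt$ columns, let $D_i\ge0$, and let $q$ be a message distribution. There is a perceptual code with $p_Z=q$ and*

$$\tfrac1t\,\mathbb E\|A_i(Y-\hat Y)\|^2\le D_i\quad\text{for all } i\in I$$

*if and only if there is a code with $p_Z=q$ that meets these bounds with every $D_i$ replaced by $D_i/2$.*

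## 4. Illustration and Comparison

### 4.1 Halving with or without the Coin

Earlier converses rely on one of two encoders being good enough: the given encoder $p_{Z|Y}$, or the reversed decoder $p_{Z|\hat Y}$. With two constraints, both can fail.

Let $(U_1,V_1)$ and $(U_2,V_2)$ be independent pairs of uniform signs with $\Pr(U_i=V_i)=3/4$. Take $t=1$ and

$$Y=(U_1,V_2),\qquad Z=(V_1,V_2),\qquad \hat Y=(V_1,U_2).$$

Both $Y$ and $\hat Y$ are uniform on $\{\pm1\}^2$, and they are independent given $Z$. So this is a perceptual code, with $M=(V_1/2,V_2)$ and $\mathbb E[\hat Y|Z]=(V_1,V_2/2)$.

| Code | MSE in coordinate 1 | MSE in coordinate 2 |
|---|---|---|
| $Y\to Z\to\hat Y$ | $1$ | $1$ |
| $Y\to Z\to M$ | $3/4$ | $0$ |
| $\hat Y\to Z\to M$ | $1/4$ | $1$ |
| $\hat Y\to Z\to\mathbb E[\hat Y\mid Z]$ | $0$ | $3/4$ |
| $W\to Z\to M$ | $1/2$ | $1/2$ |

The second and fourth rows use the best decoders for their encoders. Hence neither encoder can halve both errors, whereas their mixture does.

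### 4.2 Related Works

The doubling step is the posterior sampling argument of Blau & Michaeli (2018; 2019, Theorem 2). The use of (1) for a converse, and the idea of reading a perceptual decoder backward as an encoder, appear in Theis & Agustsson (2021, Appendix B). Random swapping is a standard form of symmetrization. Yan et al. average a joint distribution with its transpose to prove their Lemma 1, which concerns the mutual-information problem. We are not aware of an earlier use of (2) for the operational theorem.

The closest proof, and the simplest we know, is that of Hussein et al. (2026, Proposition 2 and Remark 2). Let $D^*$ be the minimum of $\mathbb E\|Y-\mathbb E[Y|Z]\|^2$ over encoders with a fixed number of messages. In our notation, they follow (1) with

$$\mathbb E\|Y-\hat Y\|^2\ \ge\ 2\min\big\{\mathbb E\|Y-M\|^2,\ \mathbb E\|\hat Y-M\|^2\big\}\ \ge\ 2D^*, \tag{4}$$

and attain the bound by posterior sampling from a minimizing encoder. Section 3.1 is simpler in three respects.

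*1*) The two inequalities in (4), and the two cases of the minimum, become the single equality (2).

*2*) The second case of (4) implicitly passes from $M$ to a second conditional mean, $\mathbb E[\hat Y|Z]$, and uses its optimality. Our proof needs only $M$.

*3*) No optimal value or minimizing encoder enters the argument. The entropy-constrained statement follows directly, with no passage from distortion-rate to rate-distortion functions.

The last two savings come from transforming individual codes, and their argument could be rearranged to share them. The first comes from the coin, and it is also what yields Theorem 3. The gain over (4) is modest: it lies in the number of logical steps and in generality, rather than in printed length.

Related decompositions are used for more general problems by Liu et al. (2022), Xie et al. (2024) and Qu et al. (2025). In optimal transport, the identification of low-rank self-transport with $k$-means (Scetbon & Cuturi, 2022, Section 5.2) is a counterpart of the fixed-length theorem.

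## 5. Conclusion

The factor of two follows from identity (1) and two operations on codes that preserve the message distribution. Choosing between source and reconstruction by a fair coin halves the distortion of a perceptual code exactly. Sampling from the posterior makes any code perceptual and at most doubles its distortion. Both operations act on all quadratic distortions at once.

## Supplementary Material

The proof of Theorem 1 is complete in Section 3.1 and uses nothing below.

### A. Proof of Theorem 2

Apply doubling to a code that attains $F_t(D/2,\infty)$. The result is perceptual, has the same encoder, and has distortion at most $D$. Its rate is $F_t(D/2,\infty)=F_t(D,0)$, so it is optimal.

If a code attains $F_t(D,0)$, halving turns it into one that attains $F_t(D/2,\infty)$. The preceding paragraph then gives an optimal perceptual code with $p_{\hat Y|Z}=p_{Y|Z}$. ∎

### B. Proof of Theorem 3

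For each $i$, we have $\mathbb E[A_i(Y-M)\mid Z,\hat Y]=0$. Hence (1), and with it (2) and (3), holds with $\|A_i(\cdot)\|$ in place of $\|\cdot\|$. The variables $M$, $W$ and $Y'$ do not depend on $i$. So the code $W\to Z\to M$ halves all the distortions of a given perceptual code, and the perceptual code $Y\to Z\to Y'$ at most doubles all the distortions of a given code. Both preserve $p_Z$. ∎
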